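# A Half-Bit Characterization of the Minimal Average Data Rate for Single-Input Single-Output LQG Control with Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an LTI plant with Gaussian disturbances and initial state, one control input and one sensor output, which is controlled through a noiseless digital channel. Silva, Derpich, Østergaard and Encina derived a lower bound $I$ on the average data rate needed for a given stationary performance, and a coding scheme that stays within about $1.254$ bits per sample of it. We reduce this gap to $1/2$ bit, for every such plant and every performance level above the non-networked optimum. As in their scheme, the encoder and decoder share randomness, and the prefix-free dictionary may depend on time and on that randomness. The bound $I+1/2$ allows scheduled silent samples. If every sample must carry a nonempty word, the bound becomes $\max\{1,I+1/2\}$, and the infimal rate is then exactly one bit whenever $I\le 1/2$. In both bounds, $1/2$ may be replaced by $0.341+2^{2-I}$. An example shows that it cannot be replaced by a constant below $0.288$, or below $0.269$ for nonempty words. The proof rests on a sharp inequality for prefix-free quantization of log-concave random variables.

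## I. Introduction

This paper concerns the number of bits per sample that a feedback link must carry for a linear time-invariant (LTI) plant to meet a quadratic performance requirement. When only stability is required, the unstable poles determine the answer [2]. When performance is prescribed, the known results are mostly pairs of bounds, and their value depends on the distance between them.

The lower bounds are information-theoretic. Sequential rate-distortion functions were used in [3], and directed information was related to expected word length in [4], [5]. For plants with scalar control input and sensor output, Silva, Derpich, Østergaard and Encina [1] obtained the bound
$$I(D)=\tfrac12\log_2\bigl(1+\gamma'(D)\bigr),$$
where $\gamma'(D)$ is the least signal-to-noise ratio (SNR) at which an auxiliary linear loop attains the performance level $D$. A semidefinite representation for multivariable plants is given in [6].

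Most upper bounds use entropy-coded dithered quantizers (ECDQs) [7]. The main theorem of [1] shows that an ECDQ achieves a rate below
$$I(D)+\tfrac12\log_2\tfrac{2\pi e}{12}+1\approx I(D)+1.254 .$$
The same constant appears in zero-delay source coding [8]. Extensions to vector systems [9]–[11] keep the one-bit term and pay a quantization loss in each dimension. The undithered scheme of [12] is analyzed through its output entropy, and the passage to prefix-free words again adds one bit. The bound of [13] covers nonlinear plants but has a gap above $3.7$ bits. To our knowledge, $1.254$ bits is still the smallest published gap valid for all the plants and performance levels of [1]. Simulations of one plant in [1] gave about $0.45$ bits.

Other work studies coarse quantizers directly. Sign-of-innovation filters are analyzed in [14] under a Gaussian approximation, and the number of fixed-length messages needed for stability is determined in [15]. Closest to our method, Khina, Nakahira, Su, Yıldız and Hassibi [16] observed that interval quantizers keep the decoder's conditional density log-concave. They used this to design greedy fixed-rate quantizers for first-order plants.

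Our first contribution is a one-sample result. For every $R\ge1$, a log-concave variable can be described by a randomized prefix-free code with $R$ bits on average, and with mean-square error at most $2\cdot4^{-R}$ times its variance. For nonempty words, the factor $2$ is the best possible. Our second contribution carries this result into the feedback loop and lowers the gap of [1] from $1.254$ bits to $1/2$ bit. We use shared randomness, and dictionaries that depend on it, as [1] does. If empty words are forbidden, the upper bound is $\max\{1,I(D)+1/2\}$, which is exact for $\gamma'(D)\le1$. Finally, we show that no universal gap can be as small as the space-filling loss $\frac12\log_2\frac{2\pi e}{12}\approx0.254$.

Besides the observation from [16], we borrow subtractive dither [7], the code construction of Golomb [17], and Gallager's redundancy bound [18]. The high-rate refinement follows quickly from the last of these. Our dissipation inequality is in the spirit of the sector-bound and fading-channel analyses of [19], [20]. The main difficulty lies between one and two bits per sample, where we use biased quantizers that the additive-noise analysis of [1] does not cover.

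Section II states the problem. Section III treats log-concave variables, and Section IV proves the upper bound. Section V gives an example that limits further improvement, and Section VI concludes.

*Notation:* Rates are in bits, $\log$ is the base-2 logarithm, and $\ln$ is the natural one. We write $x^k$ for $x(0),\dots,x(k)$, $|x|$ for the Euclidean norm, and $|x|_\Pi^2=x^T\Pi x$. The steady-state variance of $x$ is $\sigma_x^2$. A matrix is stable if its eigenvalues lie in the open unit disk. The Appendix collects facts on log-concave densities.

## II. Problem Setup

The plant has control input $u\in\mathbb R$, sensor output $y\in\mathbb R$, vector disturbance $d$ and vector performance output $e$:
$$
x(k+1)=A_px(k)+B_pu(k)+G_pd(k),\qquad y=C_px+H_pd,\qquad e=C_ex+E_eu+H_ed .
$$
We denote by $P_{11}$ and $P_{12}$ the transfer functions from $d$ and from $u$ to $e$.

**Assumption 2.1.** The pair $(A_p,B_p)$ is stabilizable and $(A_p,C_p)$ is detectable. The initial state $x_o$ and the disturbance $d$ are jointly Gaussian, $x_o$ has positive definite covariance, and $d$ is zero-mean white noise with identity covariance. ∎

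At time $k$ the encoder sends a binary word $y_c(k)=\mathscr E_k(y^k,S^k)$, and the decoder applies $u(k)=\mathscr D_k(y_c^k,S^k)$. Here $S$ is shared side information. With $R(k)$ the expected length of $y_c(k)$, the average data rate is
$$\mathscr R=\lim_{k\to\infty}\frac1k\sum_{i=0}^{k-1}R(i).$$

**Assumption 2.2.** The process $S$ is independent of $(x_o,d)$. The word $y_c(k)$ belongs to a prefix-free dictionary determined by $k$ and $S^k$. Almost surely, $y_c^k$ can be recovered from $(u^k,S^k)$. ∎

**Remark 2.1.** The scheme behind the upper bound of [1] also chooses its dictionary according to the time and the dither. Assumption 2.2 implies Prefix Constraint 1 of [11]. We make no claim about codes restricted to a single time-invariant dictionary. ∎

**Definition 2.1.** The loop is *asymptotically wide-sense stationary* (AWSS) if $(x,y,u,d)$ has bounded second moments, and its mean and covariance function converge to limits that do not depend on the law of $x_o$. ∎

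Let $D_{\inf}$ be the infimum of $\sigma_e^2$ over stabilizing LTI controllers. For $D>D_{\inf}$, define
$$\mathscr R(D)=\inf_{\sigma_e^2\le D}\mathscr R ,$$
where the infimum is over all schemes that satisfy Assumption 2.2 and make the loop AWSS.

A prefix-free dictionary that contains the empty word contains no other word. Such a dictionary is a silent sample, scheduled independently of the data. We write $\mathscr R_+(D)$ for the same infimum when all words must be nonempty, and we treat both conventions.

The auxiliary loop of [1] replaces the coding scheme by
$$
u=Fw,\qquad w=v+q,\qquad v=L_wz^{-1}w+L_yy . \tag{1}
$$
Here $F$ and $L=[L_w\ \ L_y]$ are proper real rational filters, and $q$ is zero-mean white Gaussian noise independent of $(x_o,d)$. Define
$$
\gamma'(D)=\inf_{\sigma_e^2\le D}\frac{\sigma_v^2}{\sigma_q^2},\qquad I(D)=\frac12\log\bigl(1+\gamma'(D)\bigr),
$$
where the infimum is over all $\sigma_q^2>0$ and all internally stabilizing $F,L$. It is finite for $D>D_{\inf}$ [1, Appendix].

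**Theorem 2.1 ([1, Section III]; see also [5]).** If Assumption 2.1 holds and $D>D_{\inf}$, then $\mathscr R(D)\ge I(D)$. ∎

This converse uses the dictionaries only through the inequality $R(k)\ge H(y_c(k)\mid y_c^{k-1},S^k)$, which holds under both conventions. Our upper bounds do not rely on it.

## III. Prefix-Free Quantization of Log-Concave Variables

This section studies a single sample. Let $X$ be a real random variable with finite variance, and let $M$ be information available at both ends of the channel. We say that $X$ is *log-concave given $M$* if its conditional law almost surely has a log-concave density. This is assumed throughout the section.

**Definition 3.1.** An *interval code* uses a seed $S$, independent of $(X,M)$, which selects one of finitely many prefix-free dictionaries. For each value of $(M,S)$, distinct words of that dictionary label disjoint intervals whose union contains $X$ almost surely. The encoder sends the label $c$ of the interval containing $X$, and the decoder forms $\hat X=\mathbb E[X\mid M,S,c]$. The code *achieves* $(R,\theta)$ if the expected length of $c$ is at most $R$ and
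$$\mathbb E(X-\hat X)^2\le\theta\,\mathbb E\operatorname{Var}(X\mid M).\qquad ∎$$

The achievable pairs form a convex set, because the seed can choose between codes. After centering and scaling, we assume that $\mathbb E[X\mid M]=0$ and $\mathbb EX^2=1$.

We will use the following dithered quantizer, with parameter $t>1$. Put $s=\sqrt{(t-1)/12}$, let the seed contain a variable $Z$ uniform on $[0,1)$, and let $W$ be the point of $\mathbb Z+Z$ nearest to $sX$. The error $W-sX$ is uniform on $(-\frac12,\frac12)$ and independent of $(X,M)$ [7]. Hence
$$
\mathbb EW^2=\frac t{12},\qquad \mathbb E\Bigl(X-\frac{12s}{t}W\Bigr)^2=\frac1t . \tag{2}
$$
Any labeling of its cells therefore achieves $\theta=1/t$.

Given $M$, the variable $W$ has a log-concave density $f$. Order the points of $\mathbb Z+Z$ at which $f>0$ by decreasing value of $f$, breaking ties from left to right. Let $J$ be the rank of $W$.

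**Lemma 3.1.** The rank $J$ is distributed as $\lceil \Lambda U\rceil$, where $U$ is uniform on $(0,1)$, $\Lambda>0$ is independent of $U$, and $\mathbb E\Lambda^2\le t$.

*Proof:* We use the classical decomposition of a unimodal density into uniform layers. Given $(M,W)$, draw $T$ uniformly from $(0,f(W))$. Given $(M,T)$, the variable $W$ is then uniform on the interval $\{f>T\}$. Let $\Lambda$ be the length of this interval. By (2),
$$\mathbb E\Lambda^2=12\,\mathbb E\operatorname{Var}(W\mid M,T)\le t .$$

Fix $(M,T)$, and let $n(z)$ count the points of $\mathbb Z+z$ in the interval. For almost every $z$, $n(z)$ is $\lfloor\Lambda\rfloor$ or $\lceil\Lambda\rceil$, and $\int_0^1n(z)\,dz=\Lambda$. Since $Z=W\bmod1$, the conditional density of $Z$ is $n(z)/\Lambda$. Given also $Z=z$, the variable $W$ is uniform on these $n(z)$ points, and they hold the ranks $1,\dots,n(z)$. Thus
$$
\Pr\{J=i\mid M,T\}=\frac1\Lambda\int_0^1\mathbf 1\{n(z)\ge i\}\,dz=\frac{\min\{1,(\Lambda-i+1)_+\}}{\Lambda}.
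$$
This is the law of $\lceil\Lambda U\rceil$ given $\Lambda$. ∎

**Lemma 3.2.** For every $t\ge5.6$, the pair $\bigl(\frac12\log(2t),\,1/t\bigr)$ is achievable with nonempty words.

*Proof:* Suppose that rank $n$ receives a word whose length, averaged over an independent choice of dictionary, is $\ell_n$, with $\ell_1\le\ell_2\le\cdots$. Put $b_n=\sum_{i<n}(\ell_n-\ell_i)$. For $a\in(n-1,n]$,
$$\mathbb E\,\ell_{\lceil aU\rceil}=\ell_n-b_n/a .$$
For $\beta>0$, the inequality of arithmetic and geometric means gives $b_n/a+\beta a^2\ge3(\beta b_n^2/4)^{1/3}$. Therefore, if
$$
4(\ell_n-\alpha)^3\le27\beta b_n^2\quad\text{for all }n, \tag{3}
$$
then $\mathbb E\,\ell_{\lceil aU\rceil}\le\alpha+\beta a^2$ for all $a>0$. We verify (3) for two choices. In both, the case $n=1$ holds because $\ell_1<\alpha$.

*First choice.* Take the unary dictionary, with $\ell_n=n$ and $b_n=n(n-1)/2$, and take $(\alpha,\beta)=(1.18,0.1)$. For $n=2,3,4$, the left side of (3) is below $2.21,\ 24.12,\ 89.71$, and the right side equals $2.7,\ 24.3,\ 97.2$. For $n\ge5$, use $\ell_n-\alpha<n-1$ and $16(n-1)\le2.7n^2$.

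*Second choice.* Choose with equal probabilities between the unary dictionary and one with lengths $2,2,2,3,4,5,\dots$, whose Kraft sum is $1$. Then $\ell_1=1.5$, $\ell_2=2$ and $b_2=0.5$, while
$$\ell_n=n-\tfrac12,\qquad b_n=\tfrac12(n^2-n-3)\qquad(n\ge3).$$
Take $(\alpha,\beta)=(1.61,0.05)$. For $n=2,\dots,6$, the left side of (3) is below $0.24,\ 2.82,\ 27.01,\ 96.56,\ 235.5$, and the right side exceeds $0.33,\ 3.03,\ 27.33,\ 97.53,\ 246$. For $n\ge7$, use $\ell_n-\alpha<n-2$, $b_n\ge(n-2)(n+0.8)/2$ and $16(n-2)\le1.35(n+0.8)^2$.

Now write $t=4^jt_0$, with an integer $j\ge0$ and $t_0\in[5.6,22.4)$. As in [17], encode $\lceil2^{-j}J\rceil$ with one of the two choices, and append $j$ bits that identify $J$. By Lemma 3.1, $\lceil2^{-j}J\rceil$ is distributed as $\lceil2^{-j}\Lambda U\rceil$. The expected length is thus at most $j+\alpha+\beta t_0$.

It remains to check that $\alpha+\beta t_0\le\frac12\log(2t_0)$. We use the first choice on $[5.6,9]$ and the second on $[9,22.4]$. By concavity, the endpoints suffice. At $t_0=5.6,\ 9,\ 22.4$, the right side exceeds $1.742,\ 2.084,\ 2.742$. The first line takes the values $1.74$ and $2.08$ at its endpoints, and the second takes the values $2.06$ and $2.73$. ∎

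At lower rates we combine three quantizers. Which combination works depends on the number
$$g=\mathbb E\bigl(\mathbb E[X\mid M,\operatorname{sgn}X]\bigr)^2 .$$

**Lemma 3.3.** We have $g\ge1/2$, and the following pairs are achievable with nonempty words:
$$
Q_1=(1,\ 1-g),\qquad Q_2=(1.147,\ 0.3921),\qquad Q_3=\Bigl(\tfrac76+\sqrt{g/3},\ \tfrac15\Bigr).
$$

*Proof:* Sending $\operatorname{sgn}X$ achieves $Q_1$. Given $(M,\operatorname{sgn}X)$, the variable $Y=|X|$ has a log-concave density on $[0,\infty)$. Averaging Lemma A.1(a) gives $1\le2g$.

For $Q_2$, let $b_\pm$ be the level that $Y$ exceeds with probability $0.3$, given $M$ and $\operatorname{sgn}X=\pm1$. Let $c_\pm$ be the conditional mean of $Y$ above that level. Label $[-b_-,b_+]$ by the word $0$, and the two outer intervals by $10$ and $11$. The expected length is $1.3$. Reproducing the three intervals by $-c_-$, $0$ and $c_+$ gives the error $1-g'$, where $g'=0.3\,\mathbb E\,c_{\operatorname{sgn}X}^2$. Averaging Lemma A.1(c) gives
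$$1\le0.805\,g'+0.84\,g=0.035\,(23g'+24g).$$
Use this code with probability $23/47$, and the sign code otherwise. The expected length is $1+6.9/47<1.147$, and the error is at most $1-1/1.645<0.3921$.

For $Q_3$, take the dithered quantizer with $t=5$, so that $s^2=1/3$. This time, rank the points of $\mathbb Z+Z$ by distance from the origin, and use the unary dictionary. The word length is $1+\lfloor2|W|\rfloor$ almost surely. Given $s|X|=a$, its mean is $1+a$ if $a\le\frac12$, and $\frac12+2a$ if $a\ge\frac12$. Both expressions are at most $1+a+a^2/2$. The expected length is therefore at most $\frac76+\mathbb E|X|/\sqrt3$. Finally,
$$\mathbb E|X|=\mathbb E\bigl|\mathbb E[X\mid M,\operatorname{sgn}X]\bigr|\le\sqrt g .\qquad ∎$$

We can now state the main result of this section.

**Theorem 3.1.** Let $X$ have finite variance and be log-concave given $M$. Interval codes achieve:

1. the pair $\bigl(\frac12\log t+\frac12,\ 1/t\bigr)$ for every $t\ge2$, with nonempty words;
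2. the pair $\bigl(\frac12\log t+0.341+4/\sqrt t,\ 1/t\bigr)$ for every $t>1$, with nonempty words;
3. the pair $(2-2/t,\ 1/t)$ for $1\le t\le2$, if silence is allowed. On this range, $2-2/t\le\frac12\log t+\frac12$.

*Proof:* 1) By Lemma 3.2, we may assume that $2\le t\le5.6$, and the pair $Q_4=(\frac12\log11.2,\ 1/5.6)$ is achievable. Let $\mathcal K$ be the sum of the convex hull of $Q_1,\dots,Q_4$ and the nonnegative quadrant. This is a closed convex set of achievable pairs.

We must show that $Q=(\frac12\log(2t),1/t)$ lies in $\mathcal K$. The second coordinate of $Q_4$ is at most that of $Q$. By the separation theorem, it thus suffices to find, for each $\lambda\ge0$, a pair $(R,\theta)\in\mathcal K$ with
$$
R+\lambda\theta\le\tfrac12\log(2t)+\lambda/t . \tag{4}
$$

The right side of (4) decreases in $t$ for $t\le2\lambda\ln2$. If $\lambda\ge4.1$, then $2\lambda\ln2>5.6$, so $Q_4$ satisfies (4).

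For smaller $\lambda$, we compare with the minimum of the right side of (4) over $t\ge2$, which is
$$
\psi(\lambda)=\begin{cases}1+\lambda/2,&\lambda\le1/\ln2,\\[2pt] \frac12\log(4e\lambda\ln2),&\lambda\ge1/\ln2.\end{cases}
$$
For $\lambda\le1/\ln2$, the pair $Q_1$ suffices because $g\ge\frac12$. Since $\psi$ is concave, a fixed pair satisfies $R+\lambda\theta\le\psi(\lambda)$ on an interval as soon as it does so at both ends. The table covers the remaining cases. Values of $R+\lambda\theta$ are rounded up, and values of $\psi$ are rounded down.

| Range of $\lambda$ | Case | Pair in $\mathcal K$ | $R+\lambda\theta$ at the ends | $\psi$ at the ends |
|---|---|---|---|---|
| $[1/\ln2,\ 2.4]$ | any $g$ | $Q_2$ | $1.7127,\ 2.0881$ | $1.7213,\ 2.0884$ |
| $[2.4,\ 2.8]$ | $g\ge0.58$ | $(1,\ 0.42)$, from $Q_1$ | $2.008,\ 2.176$ | $2.0884,\ 2.1996$ |
| $[2.4,\ 2.8]$ | $g\le0.58$ | $(1.607,\ 0.2)$, from $Q_3$ | $2.087,\ 2.167$ | $2.0884,\ 2.1996$ |
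| $[2.8,\ 4.1]$ | $g\ge0.65$ | $(1,\ 0.35)$, from $Q_1$ | $1.980,\ 2.435$ | $2.1996,\ 2.4747$ |
| $[2.8,\ 4.1]$ | $g\le0.65$ | $(1.633,\ 0.2)$, from $Q_3$ | $2.193,\ 2.453$ | $2.1996,\ 2.4747$ |

2) Gallager [18] proved that, on a finite alphabet with largest probability $p_1$, the expected length of a Huffman code exceeds the entropy by at most $p_1+0.0861$. By Lemma 3.1, the largest probability of $J$ is $\Pr\{J=1\}$. Merge the values $J>n$ into one symbol, and follow that symbol by a unary word for $J-n$. For large $n$, the expected length is at most
$$H(J)+\Pr\{J=1\}+0.0861+\mathbb E(J-n)_+ ,$$
and the last term tends to zero.

Compare the law of $J$ with the weights $2^{\mathbf 1\{i=1\}}\exp(-3(i-1)^2/(2t))$, $i\ge1$. Their sum is at most $2+\sqrt{\pi t/6}$, and Lemma 3.1 gives $\mathbb E(J-1)^2\le t/3$. Nonnegativity of relative entropy yields
$$
H(J)+\Pr\{J=1\}\le\log\Bigl(2+\sqrt{\tfrac{\pi t}6}\Bigr)+\tfrac12\log e\le\tfrac12\log t+\tfrac12\log\tfrac{\pi e}6+\frac4{\sqrt t}.
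$$
The claim follows because $\frac12\log\frac{\pi e}6+0.0861<0.341$.

3) Use the sign code with probability $2-2/t$, and stay silent otherwise. The error is $1-(2-2/t)g\le1/t$. The function $\frac12\log(2t)-2+2/t$ decreases on $[1,2]$ and vanishes at $t=2$, which gives the last assertion. ∎

**Remark 3.1.** The constant $\frac12$ in Part 1 is sharp. Let $X$ have density $\frac12e^{-|x|}$, and let $M$ be constant. A code with nonempty words and expected length $1$ uses at most two intervals. A threshold at $\pm b$ removes the fraction $(1+b)^2/(4e^b-2)\le\frac12$ of the variance. Hence $\theta\ge\frac12$ when $R=1$. ∎

## IV. An Upper Bound on $\mathscr R(D)$

This section places the codes of Theorem 3.1 in the feedback loop. Their errors need not be white or uncorrelated with the plant state, so they cannot simply take the place of $q$ in (1). We first change the quantizer input so that only its mean-square error matters. We then run the codes in long blocks to make the loop AWSS.

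Fix $\gamma>\gamma'(D)$ and put $\theta=1/(1+\gamma)$. Choose an internally stable loop (1) with $\sigma_e^2\le D$ and $\sigma_v^2<\gamma\sigma_q^2$. If $F=0$, the plant is stable and $u=0$ meets the constraint. Then $\mathscr R(D)=0$ and $\mathscr R_+(D)=1$, and Theorem 4.1 below is immediate. We therefore assume $F\ne0$.

We may also assume that $\sigma_e^2<D$. If $P_{12}=0$, then $\sigma_e^2=\|P_{11}\|_2^2=D_{\inf}<D$. Otherwise the closed-loop transfer function from $q$ to $e$ is nonzero, and it suffices to decrease $\sigma_q^2$ slightly.

### A. Reduction to a fully observed system

Let $n_1,n_2$ be independent standard white Gaussian sequences, independent of $(x_o,d,q)$. Apply $u=Fw+\epsilon n_1$ to the plant, and feed $y+\epsilon n_2$ to $L_y$. Fix $\epsilon>0$ so small that $\sigma_e^2<D$ and $\sigma_v^2<\gamma\sigma_q^2$ still hold. Write $\bar d=(d,n_1,n_2)$.

By stabilizability, the matrix
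$$\begin{bmatrix}A_p-zI&G_p&\epsilon B_p&0\\ C_p&H_p&0&\epsilon\end{bmatrix}$$
has full row rank on the unit circle. Together with detectability and the positive measurement noise variance, this guarantees a stable steady-state Kalman predictor [21, Appendix E]:
$$
\hat x(k+1)=A_p\hat x(k)+B_p(Fw)(k)+K_f\nu(k),\qquad \nu=y+\epsilon n_2-C_p\hat x .
$$
The error $\tilde x=x-\hat x$ obeys a stable recursion driven by $\bar d$ alone. In its stationary regime, $\nu$ is i.i.d. Gaussian with variance $\sigma_\nu^2>0$, and $(\tilde x(k),\bar d(k))$ is independent of the earlier innovations.

Let $\xi(k)\in\mathbb R^n$ collect $\hat x(k)$, $\nu(k)$, $w(k-1)$ and the states of minimal realizations of $F$ and $L$. All filters start from zero. For any input $w$,
$$
\xi(k+1)=A\xi(k)+Bw(k)+G\nu(k+1),\qquad v=K\xi,\qquad e=C\xi+Ew+\tilde e , \tag{5}
$$
with constant matrices $A,B,G,K,C,E$. Here $\tilde e$ is $C_e\tilde x+\epsilon E_en_1+H_ed$ minus its steady-state regression on the current innovation. In the stationary regime, $\tilde e(k)$ has zero mean and is independent of $\{\nu(i):i\le k\}$. Its variance $\sigma_0^2$ does not depend on $w$.

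The matrix $A+BK$ is stable. Indeed, with $\nu=0$ and $w=v$, the other components of $\xi$ follow the unforced loop (1), with $\hat x$ in place of $x$.

In the stationary loop $w=K\xi+q$, we have $\sigma_e^2=\sigma_0^2+\mathbb E|C\xi+Ew|^2$. Fix $\delta>0$ so small that the positive definite form
$$\Phi(\xi,w)=|C\xi+Ew|^2+\delta\bigl(|\xi|^2+w^2\bigr)$$
satisfies $\sigma_0^2+\mathbb E\Phi(\xi,w)<D$ in that loop.

**Lemma 4.1.** There exist a positive definite matrix $\Pi$, a row vector $K_*$ and $r>0$ such that $A_*=A+BK_*$ is stable,
$$\kappa:=\sigma_\nu^2|G|_\Pi^2<D-\sigma_0^2,$$
and, for all $\xi$ and $w$,
$$
\Phi(\xi,w)+|A\xi+Bw|_\Pi^2-|\xi|_\Pi^2\le r\bigl[(w-K_*\xi)^2-\theta(K_*\xi)^2\bigr]. \tag{6}
$$

*Proof:* Put $A_c=A+BK$. Define $\Pi_1\succ0$ and $\Pi_2\succeq0$ by the Lyapunov equations
$$
|\xi|_{\Pi_1}^2=\Phi(\xi,K\xi)+|A_c\xi|_{\Pi_1}^2,\qquad |\xi|_{\Pi_2}^2=(K\xi)^2+|A_c\xi|_{\Pi_2}^2 .
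$$
Let $\beta_1=\Phi(0,1)+|B|_{\Pi_1}^2>0$ and $\beta_2=|B|_{\Pi_2}^2$. In the stationary linear loop,
$$
\mathbb E\Phi=\sigma_\nu^2|G|_{\Pi_1}^2+\beta_1\sigma_q^2,\qquad \sigma_v^2=\sigma_\nu^2|G|_{\Pi_2}^2+\beta_2\sigma_q^2<\gamma\sigma_q^2 .
$$
In particular, $\beta_2<\gamma$. Set $\mu=\beta_1/(\gamma-\beta_2)$ and $\Pi=\Pi_1+\mu\Pi_2$. Then
$$\kappa\le\sigma_\nu^2|G|_{\Pi_1}^2+\mu(\gamma-\beta_2)\sigma_q^2=\mathbb E\Phi<D-\sigma_0^2 .$$

The coefficient of $w^2$ in $\Phi(\xi,w)+|A\xi+Bw|_\Pi^2$ is $r=\beta_1+\mu\beta_2=\mu\gamma$. Completing the square defines $K_*$ and a quadratic form $\Phi_0$ through
$$\Phi(\xi,w)+|A\xi+Bw|_\Pi^2=\Phi_0(\xi)+r(w-K_*\xi)^2 .$$
The two Lyapunov equations now give
$$
|\xi|_\Pi^2=\Phi_0(\xi)+r\Bigl[(K\xi-K_*\xi)^2+\frac{(K\xi)^2}\gamma\Bigr]\ge\Phi_0(\xi)+r\theta(K_*\xi)^2,
$$
because $\min_a\{(a-b)^2+a^2/\gamma\}=\theta b^2$. This proves (6). Taking $w=K_*\xi$ in (6) yields $|A_*\xi|_\Pi^2\le|\xi|_\Pi^2-\delta|\xi|^2$, so $A_*$ is stable. ∎

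### B. The coding scheme

Let $R$ be any rate for which Theorem 3.1 guarantees the pair $(R,\theta)$, under the convention on empty words being considered.

We first describe one block. Let $\eta(0)$ be uniform on $(-\frac12,\frac12)^n$, and let $\nu(1),\nu(2),\dots$ be i.i.d. $\mathcal N(0,\sigma_\nu^2)$ and independent of $\eta(0)$. At step $j$, an encoder that has seen $\eta(0),\nu(1),\dots,\nu(j)$ sends a word. A decoder then computes $\hat z(j)$ from the words and seeds available so far, and
$$
\eta(j+1)=A\eta(j)+B\hat z(j)+G\nu(j+1). \tag{7}
$$

**Lemma 4.2.** There is a constant $c_0$ with the following property. For every $N$, there is such a code for the steps $0,\dots,N-1$ in which:

- each dictionary depends only on the step and its seed;
- the word lengths and the outputs $\hat z(j)$ are bounded;
- each word has expected length at most $R$;
- the system (7) satisfies
$$
\sum_{j=0}^{N-1}\mathbb E\,\Phi(\eta(j),\hat z(j))\le N\kappa+c_0,\qquad \max_{j<N}\mathbb E\bigl(\hat z(j)-K_*\eta(j)\bigr)^2\le c_0 . \tag{8}
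$$

*Proof:* We first ignore boundedness and define the code for all $j$ by induction. Let $M_j$ consist of the words and seeds before step $j$, and let $z(j)=K_*\eta(j)$. We encode $X=z(j)$ given $M=M_j$ by Theorem 3.1, with a fresh seed, and set $\hat z(j)=\hat X$.

To see that the theorem applies, fix a value of $M_j$. The earlier outputs are then constants, so $z(0),\dots,z(j)$ are affine functions of the vector $(\eta(0),\nu(1),\dots,\nu(j))$. Each earlier word restricts one of these functions to an interval. The conditional law of the vector is therefore its log-concave prior restricted to a convex set.

The linear part of $z(j)$ does not depend on $M_j$. If it is nonzero, Prékopa's theorem shows that $z(j)$ is log-concave given $M_j$. If it is zero, the decoder already knows $z(j)$, and we send a fixed word of the least permitted length. Second moments are finite by induction.

In both cases, $\mathbb E(\hat z(j)-z(j))^2\le\theta\,\mathbb Ez(j)^2$. Since $\nu(j+1)$ is independent of $(\eta(j),\hat z(j))$, inequality (6) gives
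$$
\mathbb E\,\Phi(\eta(j),\hat z(j))+\mathbb E|\eta(j+1)|_\Pi^2\le\mathbb E|\eta(j)|_\Pi^2+\kappa . \tag{9}
$$
We have $\Phi(\eta,\cdot)\ge\delta'|\eta|_\Pi^2$ for some $\delta'\in(0,1)$, so (9) implies $\sup_j\mathbb E|\eta(j)|^2<\infty$. This gives the second bound in (8), and summing (9) gives the first. The constant does not depend on $N$.

Now fix $N$ and modify the code. The encoder still computes the words above. From the first step at which a word would be longer than $b'$, or is undefined, it sends a shortest word of each current dictionary instead. The decoder clips its outputs to $[-b,b]$, and outputs $0$ on word sequences for which no output was defined.

The lengths are now bounded and have not increased. As $b'\to\infty$ and then $b\to\infty$, the new outputs converge in $L^2$ to the old ones. So does the solution of (7) that they drive. Thus (8) holds for suitable $b$ and $b'$, once $c_0$ is increased by $1$. ∎

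**Lemma 4.3.** For all large $N$, there is a scheme satisfying Assumption 2.2 that makes the loop AWSS, with $\sigma_e^2<D$ and $\mathscr R\le R+O(1/N)$. Its words can be taken nonempty if those of Lemma 4.2 are.

*Proof:* *Construction.* The side information contains $n_2$, a phase $\tau$ uniform on $\{0,\dots,N-1\}$, and independent seeds and dithers for each block. The generation of $n_1$ is specified at the end of the proof. The decoder applies $u=Fw+\epsilon n_1$. The encoder can compute $w$, and hence $\xi$. Before time $\tau$, we set $w=0$ and send the word $0$.

Blocks start at the times $k_0=\tau+iN$, $i\ge0$. At such a time, let $Z$ be a fresh dither uniform on $[0,1)^n$, and let $\bar\xi$ be the point of $\mathbb Z^n+Z$ nearest to $\xi(k_0)$. The encoder sends the coordinates of $\bar\xi-Z$ as a header, using unary words for the integers in the order $0,1,-1,2,-2,\dots$.

It then runs the code of Lemma 4.2, with $\eta(0)=\xi(k_0)-\bar\xi$ and the innovations $\nu(k_0+1),\nu(k_0+2),\dots$. The header is concatenated with the word of step $0$. Every resulting dictionary is prefix-free and is determined by the time and the side information. The decoder sets
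$$w(k_0+j)=K_*A_*^j\bar\xi+\hat z(j),\qquad0\le j<N .$$
By (5) and (7), $\xi(k_0+j)=A_*^j\bar\xi+\eta(j)$. Put $\omega(k_0+j)=\hat z(j)-K_*\eta(j)$. For $k\ge\tau$ we obtain
$$
w=K_*\xi+\omega,\qquad \xi(k+1)=A_*\xi(k)+B\omega(k)+G\nu(k+1). \tag{10}
$$

Given $(x_o,\bar d,\tau)$, all seeds and the earlier header dithers, the vector $\eta(0)$ of a block is uniform on the cube. These vectors are therefore i.i.d. across blocks, and independent of $(x_o,\bar d,\tau)$ and the seeds.

*Stationarity.* Extend $\bar d$, the seeds and the vectors $\eta(0)$ into the infinite past by independent copies. Let $\tilde x_s$ and $\nu_s$ be the stationary versions of $\tilde x$ and $\nu$. Let $\omega_s$ result from running the block code on $\nu_s$, with the same seeds and the same vectors $\eta(0)$. Let $\xi_s$ be the $L^2$-bounded solution of (10) driven by $(\omega_s,\nu_s)$.

Given $\tau$, the law of $(\xi_s,\omega_s,\tilde x_s,\bar d)$ is invariant under shifts by $N$. Since $\tau$ is uniform, the process is stationary. Its law does not depend on that of $x_o$.

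We claim that the actual signals approach these versions in $L^2$. For $\tilde x$ and $\nu$, this follows from the stability of the predictor. The innovations of a late block are Gaussian and have a nondegenerate limit, so their law also converges in total variation.

Consequently, for any bounded measurable $\phi$, the values of $\phi$ on the actual and on the stationary innovations of a block differ by $o(1)$ in $L^2$. This is clear when $\phi$ is Lipschitz. In general, approximate $\phi$ in $L^2$ of the stationary law by a bounded Lipschitz function, and use convergence in total variation.

For fixed $\eta(0)$ and seeds, each sample of $\omega$ is a linear function of the block's innovations plus a uniformly bounded measurable one. By dominated convergence over $\eta(0)$ and the seeds, $\omega-\omega_s\to0$ in $L^2$. Since $A_*$ is stable, $\xi-\xi_s\to0$ in $L^2$ as well. The signals $x,y,u,d,e$ are linear in $(\xi,\omega,\tilde x,\bar d)$, so the loop is AWSS.

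*Performance.* We work with the stationary versions and condition on $\tau$. By (8), (10) and the stability of $A_*$, the second moments of $\xi(k)$ and $\bar\xi$ are bounded uniformly in $k$, $\tau$ and $N$. Hence
$$\sum_{j\ge0}\mathbb E\,\Phi(A_*^j\bar\xi,\,K_*A_*^j\bar\xi)\le c_1^2$$
for a constant $c_1$ independent of $N$.

The pair $(\xi(k),w(k))$ depends only on the innovations up to time $k$, the seeds, the vectors $\eta(0)$ and $\tau$. It is thus independent of $\tilde e(k)$. Since $\sqrt\Phi$ is a norm, Minkowski's inequality and (8) give
$$
\sigma_e^2\le\sigma_0^2+\frac1N\sum_{j=0}^{N-1}\mathbb E\,\Phi\bigl(\xi(k_0+j),w(k_0+j)\bigr)\le\sigma_0^2+\frac{\bigl(\sqrt{N\kappa+c_0}+c_1\bigr)^2}N .
$$
The right side tends to $\sigma_0^2+\kappa<D$ as $N\to\infty$.

*Rate.* The words of the block code have bounded lengths. By convergence in total variation, their expected lengths tend to the stationary values, which are at most $R$. The expected header length given $\xi(k_0)$ is a fixed Lipschitz function of $\xi(k_0)$. Its mean therefore converges too, to a limit that is bounded uniformly in $N$. Hence $\mathscr R$ exists and is at most $R+O(1/N)$.

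*Invertibility.* Include in $S(k)$ an independent standard Gaussian variable $\zeta(k,c)$ for each binary word $c$, and set $n_1(k)=\zeta(k,y_c(k))$. The word $y_c(k)$ does not depend on $\zeta(k,\cdot)$. Thus $n_1$ is white Gaussian noise, independent of $(x_o,d)$ and of all the other side information, as assumed above. Given the earlier words, distinct values of $y_c(k)$ almost surely produce distinct values of $u(k)$. By induction, $(u^k,S^k)$ determines $y_c^k$. ∎

### C. The main result

**Theorem 4.1.** Suppose that Assumption 2.1 holds and that $D>D_{\inf}$. Write $I=I(D)$ and
$$\Delta(I)=\min\bigl\{\tfrac12,\ 0.341+2^{2-I}\bigr\}.$$
Then, for coding schemes satisfying Assumption 2.2,
$$
I\le\mathscr R(D)\le I+\Delta(I),\qquad \max\{1,I\}\le\mathscr R_+(D)\le\max\{1,\ I+\Delta(I)\}. \tag{11}
$$
If, in addition, $\gamma'(D)\le1$, then
$$
\mathscr R_+(D)=1,\qquad \mathscr R(D)\le\frac{2\gamma'(D)}{1+\gamma'(D)} . \tag{12}
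$$

*Proof:* The lower bounds follow from Theorem 2.1 and the fact that a nonempty word has at least one bit.

For the upper bounds, take $\gamma>\gamma'(D)$ and $t=1+\gamma$. If $t\ge2$, choose for $R$ the smaller of the rates in Parts 1 and 2 of Theorem 3.1. If $t<2$ and silence is allowed, choose $R=2-2/t$ by Part 3. If $t<2$ and words must be nonempty, choose $R=1$, since a code that achieves $(1,\frac12)$ also achieves $(1,1/t)$.

Letting $N\to\infty$ in Lemma 4.3 bounds the corresponding infimal rate by $R$. Under each convention, $R$ is continuous in $t$. Letting $\gamma\downarrow\gamma'(D)$ gives (11) and (12). ∎

Theorem 4.1 locates the minimal rate within half a bit under either convention. Its bounds depend on the plant only through $\gamma'(D)$, so they can be computed as in [1, Section V]. When silence is allowed, the upper bound in (12) vanishes with the lower bound. When it is not, the rate is known exactly for $\gamma'(D)\le1$, and $\mathscr R_+(D)\le I(D)+1$ always holds.

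**Remark 4.1.** The improvement has a cost in complexity. The scheme tracks conditional densities over a block, whereas that of [1] needs only LTI filters and an ECDQ. Also, (11) and (12) concern infima, which we do not claim are attained. ∎

## V. An Example

Consider the memoryless plant
$$y=d,\qquad e=d-u,$$
with scalar $d$ and $0<D<1$. The choice $v=y$, $\sigma_q^2=D/(1-D)$, $F=1-D$ in (1) gives $\sigma_e^2=D$. Hence
$$
\gamma'(D)\le\frac1D-1,\qquad I(D)\le\frac12\log\frac1D . \tag{13}
$$

**Lemma 5.1.** For this plant, $\mathscr R_+(D)\ge\mathscr R(D)\ge\frac\pi2(1-D)$.

*Proof:* Subtracting a constant from $u$ does not change $\sigma_e^2$, so we may assume that the mean of $e(k)$ tends to zero. Condition on $(d^{k-1},S^k)$. The dictionary and the value of $u(k)$ assigned to each word are then fixed, while $d(k)$ is standard Gaussian. Let $\ell$ be the length of $y_c(k)$. We claim that the conditional mean of $\ell+\frac\pi2e(k)^2$ is at least $\frac\pi2$.

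If the sample is silent, the mean-square error is at least $1$. If the dictionary is $\{0,1\}$, then $\ell=1$, and the error is at least $1-2/\pi$, the optimum for two reproduction points [22]. In every other case, at most one word has length $1$ and all others have length at least $2$. For some $a\in\mathbb R$, the conditional mean is then at least
$$
\mathbb E\min\Bigl\{2,\ 1+\frac\pi2(d(k)-a)^2\Bigr\}\ge2-\frac1{\sqrt{2\pi}}\int_{\mathbb R}\Bigl(1-\frac\pi2s^2\Bigr)_+ds=2-\frac4{3\pi}>\frac\pi2 .
$$
This proves the claim. Averaging over $k$ gives $\mathscr R+\frac\pi2\sigma_e^2\ge\frac\pi2$. ∎

At $D=1/(\pi\ln2)$, Lemma 5.1 and (13) give
$$\mathscr R(D)-I(D)\ge\frac\pi2-\frac1{2\ln2}-\frac12\log(\pi\ln2)>0.288 .$$
The best universal constant in the first bound of (11) therefore lies between $0.288$ and $0.5$. In particular, it is larger than the space-filling loss.

For nonempty words, $\mathscr R_+(D)>1$ whenever $D<1-2/\pi$. Letting $D\uparrow1-2/\pi$ shows that a universal bound of the form $\max\{1,I+c\}$ requires
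$$c\ge1+\tfrac12\log(1-2/\pi)>0.269 .$$
It also shows that the threshold $1$ on $\gamma'(D)$, below which $\mathscr R_+(D)=1$, cannot be raised above $2/(\pi-2)\approx1.75$. Finally, $I(D)\to0$ as $D\uparrow1$, so the constant in $\mathscr R_+(D)\le I(D)+1$ is the best possible.

## VI. Conclusions

For LTI plants with Gaussian noise, one control input and one sensor output, we have characterized within half a bit the minimal average data rate that guarantees a given stationary performance. The result holds for coders that share randomness and choose their prefix-free dictionaries according to it and to the time. When every word must be nonempty, the infimal rate is exactly one bit as long as the minimal SNR does not exceed one.

The exact worst-case gap remains open. Our one-sample inequality is sharp for nonempty words, but a feedback loop need not produce the extremal Laplace density. We have also not determined whether half a bit suffices with a single time-invariant dictionary.

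## Appendix: Auxiliary Results on Log-Concave Densities

By Prékopa's theorem [23], marginals of log-concave functions are log-concave. The same then holds for convolutions, for nonconstant affine functionals of a log-concave vector, and for survival functions. Parts (a) and (b) below are classical; for (a), see [24].

**Lemma A.1.** Let $Y$ have a log-concave density on $[0,\infty)$.

(a) $\mathbb EY^2\le2(\mathbb EY)^2$.

(b) If $Y\le b$, then $\operatorname{Var}Y\le b^2/12$.

(c) If $\Pr\{Y>b\}=0.3$ and $c=\mathbb E[Y\mid Y>b]$, then
$$\mathbb EY^2\le0.805\,(0.3c^2)+0.84\,(\mathbb EY)^2 .$$

*Proof:* Write $\bar F(s)=\Pr\{Y>s\}$. This function is log-concave, and $\bar F(0)=1$.

(a) Put $\mu=\mathbb EY$. The function $\bar F(s)-e^{-s/\mu}$ has integral zero. By log-concavity, it is nonnegative up to some $s_0$ and nonpositive afterwards. Integrating it against $s-s_0$ gives $\mathbb EY^2=2\int_0^\infty s\bar F(s)\,ds\le2\mu^2$.

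(b) Map $[0,b]$ affinely onto $[-1,1]$, and let $f$ be the resulting density. Let $f_0(s)\propto e^{\lambda s}$ be the density on $[-1,1]$ with the same mean. Unless $f=f_0$ almost everywhere, the set $\{f>f_0\}$ is an interval, with endpoints $s_1,s_2$. Then $\int(s-s_1)(s-s_2)(f-f_0)\,ds\le0$, so the variance of $f$ is at most that of $f_0$. The latter equals
$$
\frac d{d\lambda}\Bigl(\coth\lambda-\frac1\lambda\Bigr)=\sum_{i\ge1}\frac{2(i^2\pi^2-\lambda^2)}{(i^2\pi^2+\lambda^2)^2}\le\sum_{i\ge1}\frac2{i^2\pi^2}=\frac13 .
$$

(c) Put $l=\ln(10/3)\in(1.2,\,1.204)$, $m=c-b$ and $a=\mathbb E[Y\mid Y\le b]$. Log-concavity gives $\bar F(s)\ge e^{-ls/b}$ for $s\le b$, and the reverse inequality for $s\ge b$. Hence
$$
m=\frac1{0.3}\int_b^\infty\bar F(s)\,ds\le\frac bl,\qquad a=\frac1{0.7}\int_0^b\bigl(\bar F(s)-0.3\bigr)ds\ge b\Bigl(\frac1l-\frac37\Bigr).
$$
It follows that
$$\frac mc\le\frac5{11},\qquad 0.219<\frac{1-3l/7}{1+l}\le\frac ac\le1 .$$

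Apply (a) to $Y-b$ given $Y>b$, and (b) to $Y$ given $Y\le b$. This yields
$$
\mathbb EY^2\le0.3c^2+0.7a^2+\Bigl[0.3m^2+\frac{0.7}{12}(c-m)^2\Bigr].
$$
The bracket is convex in $m$, and it is below $0.08c^2$ at both $m=0$ and $m=5c/11$. Thus $\mathbb EY^2\le0.38c^2+0.7a^2$.

Let $\rho=a/c$. Since $\mathbb EY=0.3c+0.7a$, the right side of (c) exceeds $0.38c^2+0.7a^2$ by
$$c^2\bigl(-0.0629+0.3528\rho-0.2884\rho^2\bigr).$$
The quadratic in parentheses is concave. It exceeds $0.0005$ at $\rho=0.219$ and equals $0.0015$ at $\rho=1$, so it is positive on $[0.219,1]$. ∎
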